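\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\uw}{\underline{w}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf A Short Proof of the Convergence Rate for Treatment
Recommendation with Feature Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment rule learned from many covariates is easier to trust when its
loss in mean response can be bounded. Chen, Wang, Song and Xie gave such a
bound for a rule that combines Sliced Inverse Regression (SIR) with local
linear smoothing. We give a short, self-contained proof of their theorem.
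A wrong recommendation has a bounded cost, so only a truncated prediction
error needs to be controlled. That error is governed by the leverage of
the new patient, and leverages sum to the rank of a projection. The proof
needs no asymptotic expansion of the smoother and no inverse of a local
design matrix. It does not use the density assumption of the original
theorem, and it gives a faster rate when there are two or more Feature
Scores.
\end{abstract}

\section{Introduction}

Patients with the same diagnosis can respond very differently to the same
drug, and clinical and genomic measurements may tell which drug suits
whom. These measurements are usually too numerous for direct nonparametric
regression. Chen, Wang, Song and Xie \cite{CWSX} proposed to compress them,
within each treatment group, into a few linear combinations found by SIR
\cite{Li91}. They call these combinations Feature Scores. The response is
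smoothed against the scores by local linear regression (LOESS), and the
treatment with the highest fitted response is recommended.

Their main theorem, set in the framework of Qian and Murphy \cite{Qian11},
bounds the mean response lost by using this rule instead of the optimal
one. Two features make the analysis delicate. A local linear fit is
unstable wherever the nearby design is close to singular. Moreover, the
scores are estimated from the same responses that are then smoothed.

Earlier work offers two routes to such a result. The first compares the
actual smoother with an ideal one built on the true scores, and analyzes
the ideal one by bias and variance expansions like those of
\cite{Ruppert94}. It is used in \cite{Mammen12} for generated covariates
and in \cite{Forzani23} for kernel regression after dimension reduction.
It is also the route of \cite{CWSX}, as outlined in their Lemma~1 and
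Remarks~1, 3 and 4; we have not seen the supplement that contains their
details. This route requires control of the local design matrix, and hence
of the design density. The second route is distribution-free. It includes
the covering arguments of \cite{Gyorfi02}, the consistency theorem of
\cite{Kohler02} for modified local polynomial estimates, and the bounds of
\cite{Klock20} for directions estimated on an independent sample. Closest
to our argument is the analysis of truncated least squares by Mourtada,
Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Theorem~1]{MVZ21}, which builds
on Forster and Warmuth \cite{FW02}.

We take the second route. From \cite{FW02,MVZ21} we borrow the use of
leverage and exchangeability, and we apply it within small cells. The
estimator is left unchanged, because the truncation comes from the
decision problem. To handle the reuse of the data, we observe that SIR
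barely depends on any small block of observations. Stability as a
substitute for sample splitting is also a known idea; see \cite{CSA22}.

The resulting proof is simpler in four respects: 1) there is no ideal
smoother to compare with, 2) no local design matrix is approximated or
inverted, 3) no kernel moment or density enters, and 4) boundary points
need no separate treatment. Beyond linear algebra and Taylor's formula,
it uses only McDiarmid's inequality and the smoothness of spectral
projections. The statement in \cite{CWSX} leaves some of its setting
implicit. We spell this out in (C.1)--(C.3) and explain it in
Remark~\ref{rem:conv}.

Section 2 describes the rule and reduces its loss to a truncated error.
Section 3 states the theorem, and Section 4 is a brief discussion. All
proofs are in Section 5.

\section{Treatment recommendation from estimated Feature Scores}

The data are $n$ independent copies of $(X,A,Y)$, with covariates
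$X\in\mathbb R^p$, treatment $A\in\mathcal A=\{1,\dots,M\}$ and response
$Y$. Large responses are desirable. Assumptions are numbered as in
\cite{CWSX}. We write $\|\cdot\|$ for the Euclidean or operator norm and
$s\wedge t=\min(s,t)$. The notation $s\lesssim t$ means $s\le Ct$ with a
constant that depends on neither the sample size nor the size of the
bandwidth.

\subsection{Value function and truncated error}

Let $Q_0(x,i)=E[Y\mid X=x,A=i]$. A rule $d$ has Value
$V(d)=E[Q_0(X,d(X))]$, which is largest for
$d_0(x)\in\argmax_iQ_0(x,i)$. When $d$ is estimated, this expectation is
over a new patient, with the training data held fixed. Let $\gamma(x)$ be
the gap between $\max_iQ_0(x,i)$ and the largest strictly smaller value of
$Q_0(x,\cdot)$, with $\gamma(x)=\infty$ if all treatments tie.

\begin{enumerate}
\item[(A.1)] For some $C,\alpha>0$ and all $t>0$,
$P(\gamma(X)\le t)\le Ct^\alpha$.
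\item[(C.1)] For some $S<\infty$, $P(A=i\mid X=x)\ge 1/S$ for all $x$ and
$i$.
\end{enumerate}

The following is the comparison inequality of \cite{Qian11}, with the
squared error truncated at one.

\begin{lemma}\label{lem:value}
Assume (A.1) and (C.1), and let $Q_0$ be bounded. For a measurable
function $Q$, let $d(x)\in\argmax_iQ(x,i)$ and
\[
R_i=E\big[1\wedge\{Q(X,i)-Q_0(X,i)\}^2\,\big|\,A=i\big].
\]
Then $V(d_0)-V(d)\lesssim(\sum_iR_i)^{(1+\alpha)/(2+\alpha)}$, with a
constant that does not depend on $Q$.
\end{lemma}

\subsection{The conditional mean model and SIR}

\begin{enumerate}
\item[(A.2)] For each $i$, $Q_0(x,i)=\eta_i(B_ix)$, where
$B_i\in\mathbb R^{k\times p}$ has rank $k<p$ and $\eta_i$ is Lipschitz and
twice continuously differentiable. Within group $i$, $E[X\mid B_iX]$ is
affine in $B_iX$, the centered inverse regression curve $E[X\mid Y]-E[X]$
spans $k$ dimensions, and $v_i(u)=\mathrm{Var}(Y\mid B_iX=u)$ is
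continuous.
\end{enumerate}

Within a group, SIR divides the responses into a fixed number of slices.
The cuts are fixed points or, if $Y$ has a continuous distribution, sample
quantiles of fixed levels. Let $\widehat\Sigma$ be the sample covariance
of $X$. Let $\widehat\Gamma$ be the covariance of the slice means of $X$,
weighted by the slice proportions. The estimate is
$\hB_i=\widehat W^\top\widehat\Sigma^{-1/2}$, where the columns of
$\widehat W$ are an orthonormal basis for the span of the $k$ leading
eigenvectors of
$\widehat\Sigma^{-1/2}\widehat\Gamma\widehat\Sigma^{-1/2}$. Write $\Sigma$
and $\Gamma$ for the population versions.

\begin{enumerate}
\item[(C.2)] SIR is applied in the setting of \cite{Li91}. Within group
$i$, $Y$ is independent of $X$ given $B_iX$, and $\Sigma$ is nonsingular.
The slices have positive probability and retain the $k$ dimensions of the
inverse curve, so that $\Gamma$ has rank $k$. The basis $\widehat W$ is
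chosen by a rule that is smooth near the population matrix.
\end{enumerate}

The last sentence only fixes coordinates. If the nonzero eigenvalues are
distinct, the eigenvectors themselves qualify, with consistent signs. In
general one can project $k$ suitable fixed vectors on the span and
orthonormalize them.

\subsection{The local linear fit}

Given a kernel $K$ and a $k\times k$ bandwidth matrix $H$, let $Q(x,i)$ be
the intercept $\hat a$ of a minimizer $(\hat a,\hat\beta)$ of
\begin{equation}\label{eq:ls}
\sum_{j:A_j=i}K\big(H^{-1/2}\hB_i(X_j-x)\big)
\big\{Y_j-a-\beta^\top\hB_i(X_j-x)\big\}^2 .
\end{equation}
If there are several minimizers, any measurable choice is allowed. The
rule of \cite{CWSX} is $d(x)\in\argmax_iQ(x,i)$. For a radial kernel and
$H=hI$, it does not depend on the choice of the basis $\widehat W$.

\begin{enumerate}
\item[(C.3)] As for any LOESS weight function \cite{Cleveland79}, $K\ge0$
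and $K(0)>0$.
\end{enumerate}

\section{Consistency and convergence rate}

Of the remaining assumptions in \cite{CWSX}, we need only these parts.

\begin{enumerate}
\item[(A.3)] The kernel $K$ is Lipschitz with compact support. The matrix
$H=H_n$ is symmetric and positive definite, tends to zero, and has bounded
condition number.
\item[(A.5)] The support of $X$ is bounded, and $\min_iP(A=i)>c>0$.
\end{enumerate}

We do not use their conditions on the moments of $K$. Nor do we use their
assumption (A.4), that $B_iX$ has a smooth density bounded away from zero.

\begin{theorem}\label{thm:main}
In the setting (C.1)--(C.3), assume (A.1)--(A.3) and (A.5). Let $b^2$ be
the largest eigenvalue of $H$. Then
\begin{equation}\label{eq:new}
V(d_0)-V(d)=\bigo_p\Big(r_n^{\frac{1+\alpha}{2+\alpha}}\Big),
\qquad r_n=\frac1{nb^{k+3}}+b^4 .
\end{equation}
In particular, the bound of \cite[Theorem~1]{CWSX} holds:
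\begin{equation}\label{eq:old}
V(d_0)-V(d)\le\left(|H|^{-1}\|H^{-1/2}\|_F^2\,\bigo_p\Big(\frac1n\Big)
+\bigo_p\Big(\frac{|H|^{-1/2}}n+\|H\|_1^2\Big)\right)^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}
Here $|H|$ is the determinant, $\|\cdot\|_F$ the Frobenius norm and
$\|\cdot\|_1$ the largest absolute column sum. For $H=hI$ with
$h=n^{-1/(k+3)}$, the loss in Value is
$\bigo_p\big(n^{-\frac{2(1+\alpha)}{(k+3)(2+\alpha)}}\big)$.
\end{theorem}

\begin{remark}\label{rem:conv}
Conditions (C.1)--(C.3) are not listed in the theorem of \cite{CWSX}.
Condition (C.1) is a hypothesis of their Lemma~1, which links the Value to
the prediction error, and (C.3) is part of the definition of LOESS.
Condition (C.2) is the SIR model that they quote in their Section~2.2,
together with the choices needed to define the estimator.

Their (A.2), read literally, models only the conditional mean, and this
does not make SIR consistent. Take $X=(U_1,U_2)$ uniform on $[-1,1]^2$ and
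$Y=U_1^2+(2+U_2)\xi$, with $\xi$ an independent standard normal variable.
Then $E[U_1\mid Y]=0$ by symmetry, while $\mathrm{Cov}(U_2,Y^2)=4/3$. So
(A.2) holds with $B=(1,0)$, but the inverse curve points along $(0,1)$, a
direction that says nothing about the mean. This is why we read (A.2)
within Li's model. We use only two consequences of that model: the inverse
curve lies in the column space of $\Sigma B_i^\top$, and
$\mathrm{Var}(Y\mid X,A=i)$ is bounded.
\end{remark}

\begin{remark}
The loss tends to zero in probability whenever $nb^{k+3}\to\infty$. This
covers every bandwidth for which the bound (\ref{eq:old}) tends to zero.
Some lower bound on the bandwidth is needed, since otherwise the
smoothing windows may be empty. The condition $n^{-1}|H|\to0$ printed in
\cite{CWSX} does not provide one.
\end{remark}

\begin{remark}
The choice $H=n^{-2/(k+7)}I$ gives $r_n=2n^{-4/(k+7)}$. This has the same
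order as $n^{-2/(k+3)}$ for $k=1$, and smaller order for $k\ge2$.
\end{remark}

\section{Discussion}

A local linear fit can be very inaccurate at a point with few or badly
placed neighbors. The proof below does not try to exclude such points.
They have high leverage, leverages have a bounded sum in each cell, and so
a new patient is rarely one of them. When this does happen, the cost is
bounded.

SIR enters only through Lemma~\ref{lem:sir}. The same argument therefore
applies to any consistent estimator of the directions that is a smooth
function of averages of bounded variables. As in Theorem~1 of
\cite{CWSX}, the dimensions $p$ and $k$ are fixed. We do not claim that
the rate (\ref{eq:new}) is optimal.

\section{Supplementary Materials: proofs}

\subsection{Proof of Lemma \ref{lem:value}}

Let $\Delta=Q_0(X,d_0(X))-Q_0(X,d(X))\ge0$ and $R=\sum_iR_i$. The variable
$\Delta$ is bounded. Since $d$ maximizes $Q$, it is also at most
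$2\max_i|Q(X,i)-Q_0(X,i)|$. By (C.1), the law of $X$ is at most $S$ times
its law given $A=i$. Hence $E\Delta^2\lesssim R$. If $\Delta>0$, then
$\Delta\ge\gamma(X)$. So (A.1) gives, for every $t>0$,
\[
V(d_0)-V(d)=E\Delta\le tP(0<\Delta\le t)+E\Delta^2/t
\lesssim t^{1+\alpha}+R/t .
\]
Take $t=R^{1/(2+\alpha)}$, or let $t\to0$ if $R=0$. \qed

\subsection{The error of the local linear fit}

In this subsection and the next we work within one treatment group and
drop the index $i$. Thus $(X_j,Y_j)$, $1\le j\le n$, are independent and
identically distributed, and $X_0$ is an independent copy of $X_1$. Write
$Y_j=\eta(BX_j)+\varepsilon_j$. Then $E[\varepsilon_j\mid X_j]=0$, and
$E[\varepsilon_j^2\mid X_j]=v(BX_j)\lesssim1$ because $v$ is continuous on
a compact set. The prediction error is $e=Q(X_0)-\eta(BX_0)$.

Split $\{1,\dots,n\}$ into fixed blocks $I_1,\dots,I_m$. For each $q$, let
$\hB^{(q)}$ be a $k\times p$ matrix that depends only on the observations
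outside $I_q$. For $\delta,\tau>0$, define the event
\[
\Ev=\Big\{\|\hB-B\|\le\delta,\quad
\max_q\|\hB-\hB^{(q)}\|\le b\tau\Big\}.
\]

\begin{lemma}\label{lem:fit}
There is a constant $\kappa>0$ such that, if $b\le1$ and
$\delta\le\kappa b$, then
\[
E\big[\ind_\Ev\,(1\wedge e^2)\big]\lesssim
\frac m{nb^k}+b^4+\delta^2+\tau .
\]
\end{lemma}

\begin{proof}
Let $w_j=K(H^{-1/2}\hB(X_j-X_0))$. Partition $\mathbb R^k$ into a grid of
cubes of side $\kappa b$, and call their preimages under $B$
\emph{cells}. By (A.3), $\|u\|/b\le\|H^{-1/2}u\|\lesssim\|u\|/b$. On $\Ev$
we also have $\|(\hB-B)(X_j-X_0)\|\lesssim\kappa b$. Since $K$ is
continuous with compact support, we can fix $\kappa$ small and $L$ large
so that, on $\Ev$,
\begin{itemize}
\item $w_j\ge K(0)/2$ whenever $X_j$ is in the same cell as $X_0$;
\item $w_j=0$ outside the set $J=\{1\le j\le n:\|B(X_j-X_0)\|\le Lb\}$.
\end{itemize}

\emph{Step 1: the normal equations.} Subtract the tangent approximation
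from the local fit at $X_0$, and record the error of that approximation:
\begin{align*}
\phi(x)&=\hat a-\eta(BX_0)+\{\hat\beta-\nabla\eta(BX_0)\}^\top\hB(x-X_0),\\
t_j&=\eta(BX_j)-\eta(BX_0)-\nabla\eta(BX_0)^\top\hB(X_j-X_0).
\end{align*}
The function $\phi$ is affine on $\mathbb R^p$, and $\phi(X_0)=e$. On
$\Ev$, Taylor's formula gives $|t_j|\lesssim b^2+\delta$ for $j\in J$.
Put $\phi_j=\phi(X_j)$ and $D=\sum_{j=1}^nw_j\phi_j^2$. The residuals in
(\ref{eq:ls}) are $t_j+\varepsilon_j-\phi_j$, so the normal equations give
$D=\sum_jw_j\phi_j(t_j+\varepsilon_j)$. Equivalently,
\[
D=2\sum_jw_j\phi_jt_j+\sum_jw_j(2\phi_j\varepsilon_j-\phi_j^2).
\]
Using $2\phi_jt_j\le\phi_j^2/2+2t_j^2$, we obtain
\begin{equation}\label{eq:basic}
D\le4\sum_jw_jt_j^2+2\sum_jw_j(2\phi_j\varepsilon_j-\phi_j^2).
\end{equation}

\emph{Step 2: the noise.} We lower the weights slightly, so that those in
a block no longer depend on the responses in that block. For $j\in I_q$,
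define $w_j'$ like $w_j$, with $\hB^{(q)}$ in place of $\hB$. As $K$ is
Lipschitz, $|w_j-w_j'|\le C_0\tau$ on $\Ev$ for a constant $C_0$. Put
$\uw_j=\max(w_j'-C_0\tau,0)$. On $\Ev$ we then have
$0\le w_j-\uw_j\le2C_0\tau\ind\{j\in J\}$.

Let $z_q=(\uw_j^{1/2}\varepsilon_j)_{j\in I_q}$. Let $\Pi_q$ be the
orthogonal projection on the space of vectors
$(\uw_j^{1/2}f(X_j))_{j\in I_q}$ with $f$ affine on $\mathbb R^p$. Every
$u$ in this space satisfies
$2u^\top z_q-\|u\|^2\le\|\Pi_qz_q\|^2$. Apply this with $f=\phi$, and use
$2\phi_j\varepsilon_j-\phi_j^2\le\varepsilon_j^2$ for the remaining weight
$w_j-\uw_j$. On $\Ev$ this gives
\begin{equation}\label{eq:noise}
\sum_jw_j(2\phi_j\varepsilon_j-\phi_j^2)
\le\sum_{q=1}^m\|\Pi_qz_q\|^2+2C_0\tau\sum_{j\in J}\varepsilon_j^2 .
\end{equation}
Condition on $X_0,\dots,X_n$ and on the responses outside $I_q$. Then
$\Pi_q$ is fixed, and the coordinates of $z_q$ are independent and
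centered, with bounded variances. So the conditional mean of
$\|\Pi_qz_q\|^2$ is $\lesssim\operatorname{tr}\Pi_q\le p+1$. The right
side of (\ref{eq:noise}) is nonnegative, so (\ref{eq:basic}) and
(\ref{eq:noise}) yield
\begin{equation}\label{eq:D}
E[\ind_\Ev D\mid X_0,\dots,X_n]\lesssim m+|J|\,(b^4+\delta^2+\tau).
\end{equation}

\emph{Step 3: the leverage of the new patient.} Let $\Lambda$ be the
orthogonal projection of $\mathbb R^{n+1}$ on the space of vectors
$(f(X_j))_{j=0}^n$ with $f$ affine on each cell. Its diagonal entries
$\lambda_0,\dots,\lambda_n\ge0$ are the leverages. They depend only on
$X_0,\dots,X_n$. The matrix $\Lambda$ is block diagonal, with one block of
rank at most $p+1$ for each occupied cell. Hence the leverages in any one
cell sum to at most $p+1$.

Row $0$ of $\Lambda$ has squared norm $\lambda_0$. By the Cauchy--Schwarz
inequality, $u_0^2\le\lambda_0\|u\|^2$ whenever $\Lambda u=u$. Take $f$
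equal to $\phi$ on the cell of $X_0$ and to zero elsewhere. On $\Ev$ we
get $e^2\le\lambda_0\{e^2+2D/K(0)\}$. Dividing by $\max(1,e^2)$ gives
\begin{equation}\label{eq:lev}
1\wedge e^2\le\lambda_0\{1+2D/K(0)\}.
\end{equation}
Exchanging $X_0$ and $X_j$ preserves the joint law of the covariates and
the event $\{j\in J\}$, and it exchanges $\lambda_0$ and $\lambda_j$.
Therefore
\[
E\lambda_0=\frac1{n+1}E\sum_{j=0}^n\lambda_j\lesssim\frac1{nb^k},
\qquad
E\big[\lambda_0|J|\big]=E\sum_{j\in J}\lambda_j\lesssim1 .
\]
The first bound holds because the support of $X$ meets $\bigo(b^{-k})$
cells, and the second because the points indexed by $J$ lie in $\bigo(1)$
cells. Multiply (\ref{eq:lev}) by $\ind_\Ev$, take expectations, and use
(\ref{eq:D}) with these two bounds.
\end{proof}

\subsection{Stability of SIR}

We use McDiarmid's inequality \cite{McD89}: if a real function $F$ of $s$
independent variables changes by at most $a$ when any one of them is
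changed, then $P(|F-EF|>t)\le2\exp\{-2t^2/(sa^2)\}$. We may also replace
$B$ by any $k\times p$ matrix with the same row space, since this only
changes $\eta$ and $v$ by an invertible linear substitution.

\begin{lemma}\label{lem:sir}
Suppose that $b\to0$ and $nb^4\gtrsim1$. Put $m=\lceil b^{-3}\rceil$,
$\delta=n^{-1/3}$ and $\tau=n^{-1/2}$. For a suitable fixed choice of $B$,
there are blocks $I_q$ and matrices $\hB^{(q)}$ as above with
$P(\Ev)\to1$.
\end{lemma}

\begin{proof}
Let the vector $T$ list the sample averages of $XX^\top$, of the slice
indicators, and of $X$ times the slice indicators. Let $\theta$ be its
population version. For fixed cuts, $T$ is an average of bounded
independent terms. So $T-\theta=\bigo_p(n^{-1/2})$, and changing one
observation changes $T$ by $\bigo(1/n)$. Both facts also hold for cuts at
sample quantiles, with ties broken by index. Indeed, only
$\bigo_p(n^{1/2})$ observations lie between a sample quantile and the
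population quantile, and changing one observation moves at most one other
across each cut.

The spectral projection for a group of eigenvalues separated from the rest
is a smooth function of a symmetric matrix \cite[Chapter~II]{Kato}. By
(C.2), therefore, $\hB=\Phi(T)$ for $T$ in a ball around $\theta$, with
$\Phi$ Lipschitz on that ball. As in \cite{Li91}, conditional independence
and linearity give
\[
E[X-EX\mid Y]=E\big[E[X-EX\mid BX]\,\big|\,Y\big]
=\Sigma B^\top(B\Sigma B^\top)^{-1}B\,E[X-EX\mid Y].
\]
Since $\Gamma$ has rank $k$, its column space is that of $\Sigma B^\top$.
Hence $\Phi(\theta)$ has the same row space as $B$, and we take
$B=\Phi(\theta)$. Then $\|\hB-B\|=\bigo_p(n^{-1/2})=o_p(\delta)$.

Choose blocks of size at most $\lceil n/m\rceil\lesssim nb^3$. Let
$T^{(q)}$ be the conditional mean of $T$ given the observations outside
$I_q$. Put $\hB^{(q)}=\Phi(T^{(q)})$, with $\Phi$ extended by zero outside
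the ball. Apply McDiarmid's inequality to each coordinate of $T$,
conditionally on those observations. For each fixed $c_1>0$ there is
$c_2>0$ such that
\[
P\Big(\max_q\|T-T^{(q)}\|>c_1bn^{-1/2}\Big)
\lesssim m\exp(-c_2/b)\longrightarrow0 .
\]
Thus, with probability tending to one, $T$ and all the $T^{(q)}$ lie in
the ball and, for small enough $c_1$,
$\max_q\|\hB-\hB^{(q)}\|\le b\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By (A.2) and (A.5), $Q_0$ is bounded on the support of $X$, and so the
loss in Value is bounded. For large $n$ we have $b\le1$. If also $nb^4<1$,
then $r_n>1$ and (\ref{eq:new}) is trivial. We may therefore restrict
attention to those $n$ with $nb^4\ge1$.

Condition on the treatment assignments. With probability tending to one,
every group has size $n_i\in[cn,n]$. Apply Lemmas \ref{lem:fit} and
\ref{lem:sir} in group $i$, noting that $\delta=n_i^{-1/3}=o(b)$.
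Uniformly over these group sizes, $P(\Ev)\to1$ and
\[
E[\ind_\Ev R_i]\lesssim\frac1{nb^{k+3}}+b^4+n^{-2/3}+n^{-1/2}
\lesssim r_n ,
\]
because $2n^{-1/2}\le(nb^4)^{-1}+b^4\le r_n$. Markov's inequality gives
$R_i=\bigo_p(r_n)$, and Lemma~\ref{lem:value} gives (\ref{eq:new}).

Finally, $|H|^{-1}\ge b^{-2k}$, $\|H^{-1/2}\|_F^2\ge b^{-2}$ and
$\|H\|_1\ge b^2$. Since $k+3\le2k+2$,
\[
r_n\le\frac{|H|^{-1}\|H^{-1/2}\|_F^2}{n}+\|H\|_1^2 ,
\]
which proves (\ref{eq:old}). For $b^2=h=n^{-1/(k+3)}$ we have
$r_n=n^{-1/2}+n^{-2/(k+3)}\le2n^{-2/(k+3)}$, which gives the last
assertion. \qed

\end{document}
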